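\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\DCG}{\mathrm{DCG}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Signal, Noise, and Discount:\\
A Characterisation of Consistent Distinguishability for nDCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

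\begin{document}
\maketitle

\begin{abstract}
A ranking measure consistently distinguishes two scorers if it names the same winner on almost every long list. Wang et al.\ (2013) proved that nDCG with the logarithmic discount does so for every pair with different H\"older relevance curves, a property we call \emph{universality}. They asked which discounts are feasible, and left open both the Zipfian discount $1/r$, for which they suspected failure, and the cut-offs $k=o(n)$. This paper settles these questions. We obtain a deterministic signal--noise criterion that is necessary and sufficient for every non-increasing discount. The Zipfian discount is not universal: it is guaranteed to separate two scorers when their curves differ at the very top, and otherwise a scorer with AUC $5/6$ can lose to a random one infinitely often. For curves that differ to order $a$ at the top, the guarantee holds for nDCG@$k$ exactly when $k^{2a+1}/(n^{2a}\log n)\to\infty$. A universal discount exists below a positive bound $v(r)$ if and only if $r\,v(r)$ outgrows every power of $\log r$. For non-oscillating discounts, which include all those built from arithmetic, $\exp$ and $\log$, universality is decided by an explicit differential test. In particular no pure power $r^{-\beta}$ is universal, while $r^{-\beta}/\log(1+r)$ is universal for every $0\le\beta<1$, even without smoothness of the curves.
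\end{abstract}

\noindent\textbf{Keywords:} ranking evaluation, nDCG, discount function, consistent distinguishability, positional cell operators, linear rank statistics

% ============================================================
\section{Introduction}
\label{sec:intro}

Normalised discounted cumulative gain (nDCG) is a standard measure for comparing ranking systems \citep{jarvelin2002}. It credits a relevant item at rank $r$ with a discount $w(r)$. The usual choice is $w(r)=1/\log(1+r)$; the Zipfian discount $1/r$ is also in use \citep{kanoulas2009}, and the list is often cut off at some rank $k$. Whatever the choice, a comparison of two systems is useful only if a fresh large sample would return the same verdict.

\citet{wang2013} formalised this requirement as \emph{consistent distinguishability} and asked which discounts meet it. They proved that the logarithmic discount distinguishes any two scorers with different H\"older relevance curves. They also gave sufficient conditions for the powers $r^{-\beta}$ and showed that summable discounts fail. From these cases they identified $1/r$ as the critical rate of decay. They could not decide the Zipfian discount itself, although they suspected that it fails, and they left the cut-offs $k=o(n)$ undecided too.

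A related description of DCG appears in the matrix account of evaluation measures due to \citet{prati2026}. There, DCG is the sum of a matrix of \emph{positional cells}. The raw sum can be taken along either axis, normalisation is a separate step, and the average of the cells over the relevant items is a class-conditional mean. For two scorers on a random list, we split their difference in DCG into two parts:
\begin{enumerate}
\item a \emph{signal}, which is a difference of class-conditional means and is linear in the gap between the two relevance curves;
\item a \emph{noise}, which is the fluctuation of the cell sum along the rank axis, and whose worst-case size depends on the discount alone.
\end{enumerate}
We determine the noise up to absolute constants and compare it with the signal. Call a discount \emph{universal} if it has the property proved by \citet{wang2013} for the logarithm. The results are as follows.
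\begin{itemize}
\item For every non-increasing discount, including those that depend on the list length, distinguishability is equivalent to the divergence of an explicit deterministic ratio (Theorem~\ref{thm:criterion}).

\item The Zipfian discount is not universal, as \citet{wang2013} suspected. We identify the gaps that it resolves and give a limit law under which the winner changes infinitely often (Theorem~\ref{thm:zipf}). For nDCG@$k$ with $k=o(n)$ we find the exact growth that $k$ needs (Theorem~\ref{thm:cutoff}).

\item A non-oscillating discount is universal if and only if $e^tw(e^t)$ satisfies no linear differential equation with constant coefficients, even up to an error of the size of the noise (Theorem~\ref{thm:test}). This yields universal discounts with polynomial decay, and it removes the H\"older hypothesis from the theorem on the logarithm (Corollary~\ref{cor:family}).

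\item The critical rate for universality is not $1/r$. Every universal discount eventually exceeds $(\log r)^A/r$ for every $A$, and this bound cannot be improved (Theorem~\ref{thm:threshold}).
\end{itemize}

Section~\ref{sec:background} sets up the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:criterion} proves the criterion, Section~\ref{sec:open} applies it to the open cases, and Section~\ref{sec:universal} treats universality. Section~\ref{sec:synthesis} compares the discounts and Section~\ref{sec:conclusion} closes the paper. Two probabilistic proofs are given in full in the appendices.

% ============================================================
\section{Background: Positional Cells and Distinguishability}
\label{sec:background}

This section states the model of \citet{wang2013} in the language of \citet{prati2026}. Logarithms are natural and $x_+=\max(x,0)$. We write $x_n\to\pm\infty$ to mean that either $x_n\to+\infty$ or $x_n\to-\infty$.

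\subsection{Scorers and Relevance Curves}

The examples $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)$, with $Y\in\{0,1\}$ and prevalence $\pi=\Prob(Y=1)\in(0,1)$. A \emph{scorer} is a real function $f$ such that the law of $f(X)$ has no atoms. The \emph{depth} of an example is $U=\Prob(f(X')>f(X)\mid X)$, where $X'$ is an independent copy of $X$. It is uniform on $[0,1]$, and depth $0$ is the top of the list. Among the first $n$ examples, $\rk(i)=1+|\{i'\le n:U_{i'}<U_i\}|$, and $(U_{(r)},Y_{(r)})$ are the depth and label at rank $r$.

\begin{mydef}[Relevance curves and gaps]
The \emph{relevance curve} of a scorer is $\eta(s)=\E[Y\mid U=s]$. A \emph{gap} is a bounded measurable $\Delta:[0,1]\to\mathbb{R}$ with $\int_0^1\Delta=0$ that is not zero almost everywhere. If two scorers $f_1,f_2$ have different curves, the \emph{gap of the pair} is $\eta_1-\eta_2$.
\end{mydef}

The function $\eta/\pi$ is the density of the depth among the positives. Thus $\pi^{-1}\int_0^s\eta$ is the recall at depth $s$, and two scorers have different curves exactly when their ROC curves differ.

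\begin{mydef}[Reference pair]
Let $\Delta$ be a gap with $\|\Delta\|_\infty\le\frac12$. Take $X=(U,V)$ uniform on $[0,1]^2$ and $\Prob(Y=1\mid X)=\frac12+\Delta(U)$. The \emph{reference pair} of $\Delta$ is $f_1=-U$, $f_2=-V$. Its curves are $\frac12+\Delta$ and $\frac12$, so $f_2$ ranks at random.
\end{mydef}

\begin{example}[Running example]
\label{ex:running}
Take the reference pair of $\Delta(s)=5s(1-s)(1-2s)$, for which $\|\Delta\|_\infty=5\sqrt3/18<\frac12$. Since $\int_0^s\Delta=\frac52s^2(1-s)^2$, the first scorer has the higher recall at every depth in $(0,1)$. Its positives have mean depth $1/3$, which gives an AUC of $5/6$, against $1/2$ for the second scorer.
\end{example}

\subsection{The Positional Cell Matrix}

\begin{mydef}[Discount and cell matrix]
A \emph{discount} is a non-increasing $w:\mathbb{N}\to[0,\infty)$ with $w(1)>0$. The \emph{cell matrix} of a scorer has one row per example, one column per rank, and entries $D_{i,r}=Y_i\,w(r)\,\mathbf{1}[\rk(i)=r]$.
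\end{mydef}

The row sums are the positional cells of \citet{prati2026}. Summing by rows and by columns gives
\begin{equation}
\DCG_n(f)=\sum_{i=1}^nY_i\,w(\rk(i))=\sum_{r=1}^nw(r)\,Y_{(r)}.
\label{eq:axes}
\end{equation}
To obtain nDCG one divides by the ideal DCG, which depends only on the labels. The comparison of two scorers by nDCG is therefore decided by the sign of
\[
Z_n=\DCG_n(f_1)-\DCG_n(f_2).
\]
A constant discount gives $Z_n=0$, so we assume throughout that $w(1)>w(n)$ for all large $n$.

\subsection{Consistent Distinguishability}

\begin{mydef}[Distinguishing, resolving, universal]
\label{def:dist}
A discount \emph{distinguishes} a pair if there is a sign $\sigma\in\{-1,1\}$ such that $\Prob(\sigma Z_n\le0)=O(n^{-\lambda})$ for every $\lambda$. It \emph{resolves} a gap $\Delta$ if it distinguishes every pair, under every law, whose gap is a non-zero multiple of $\Delta$. It is \emph{universal} if it resolves every H\"older continuous gap. The \emph{weak} forms of these three notions require only $\Prob(\sigma Z_n\le0)\to0$.
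\end{mydef}

Definition~3 of \citet{wang2013} asks that one scorer win for all $n\ge N$ simultaneously, except with a probability that decays faster than every power of $N$. By a union bound this is the same as the first notion above.

\subsection{Known Results and Their Boundary}

In our notation, and with the numbering of their arXiv version, \citet{wang2013} establish the following.
\begin{enumerate}
\item The logarithmic discount distinguishes every pair with different H\"older curves (their Theorem~2).
\item For $0<\beta<1$, the discount $r^{-\beta}$ distinguishes a pair if $\int_0^1\Delta(s)s^{-\beta}\,ds\ne0$ (the first alternative of their Theorem~4).
\item Summable discounts fail when the labels are uniformly noisy (their Theorem~6).
\end{enumerate}
For the Zipfian discount and for cut-offs $k\to\infty$ with $k=o(n)$, they show that nDCG tends to $\eta(0)$ in probability when $\eta$ is continuous. They state in Sections~3.2 and~3.3 that distinguishability is unresolved in these two cases. None of these results is used in our proofs.

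% ============================================================
\section{Related Work}
\label{sec:related}

Three lines of work bear on the problem: the theory of ranking measures, the fluctuations of linear rank statistics, and regular variation.

\subsection{Ranking Evaluation}

The closest work is \citet{wang2013}, to whom the model and the questions are due. Their treatment of the logarithm expands the expected difference in logarithmic moments of the gap and uses the fact that these cannot all vanish. Section~\ref{sec:universal} extends that idea to general discounts and supplies the converse. The measure studied here ranks examples under a top-heavy weight, which is what \citet{prati2026} call column-nDCG. They analyse aggregation, properness and skew for a fixed weight, and do not study how the weight affects distinguishability. We use their cell terminology; they too separate the raw sum from its normaliser and give a class-conditional reading of the mean.

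\subsection{Linear Rank Statistics}

Given the labels, DCG is a two-sample linear rank statistic. \citet{clemencon2021} prove concentration inequalities for such statistics with a fixed smooth score-generating function; for nDCG that function changes with $n$. The variance bound in Theorem~\ref{thm:noise} is an analogue of the inequality of \citet{hajek1968} for monotone scores, and Bernstein-type bounds for uniformly random permutations can be found in \citet{albert2018}. We need tail bounds that hold for arbitrary scorers and have matching lower bounds. The correct scale is the one that governs Rademacher sums \citep{montgomery1990}, written in the form of \citet{holmstedt1970}. The blocking argument in our lower bound follows \citet{montgomery1990}.

\subsection{Regular Variation}

The first assertion of Lemma~\ref{lem:peel} is a standard Abelian argument \citep{bingham1987}. Iterating it is close in spirit to higher-order regular variation \citep{omey2010}. We also use a theorem of \citet{hardy1910}: a real function that is built from constants and the variable by finitely many arithmetic operations, exponentials and logarithms, and is defined for all large arguments, is eventually positive, eventually negative or eventually zero.

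% ============================================================
\section{The Signal--Noise Criterion: Aggregating Positional Cells}
\label{sec:criterion}

In this section the discount may depend on $n$, and all constants are absolute.

\begin{mydef}[Signal and noise scale]
For $n\ge2$, the \emph{signal} of a gap is
\[
S_n(\Delta)=\int_0^nw(\lceil x\rceil)\,\Delta(x/n)\,dx .
\]
Put $b_r=(w(r)-w(n+1-r))_+$ for $r\le n$ and $b_r=0$ for $r>n$. For an integer $\ell\ge1$, the \emph{noise scale} is
\[
K_n(\ell)=\sum_{r\le\ell}b_r+\Bigl(\ell\sum_{r>\ell}b_r^2\Bigr)^{1/2}.
\]
We abbreviate $\ell_n=\lceil\log n\rceil$ and $K_n=K_n(\ell_n)$.
\end{mydef}

The sequence $b$ is non-increasing and vanishes for $r>n/2$. Moreover,
\begin{equation}
w(1)-w(n)\le\|b\|_2\le K_n(\ell)\le2\sqrt{\ell}\,\|b\|_2 .
\label{eq:Kbounds}
\end{equation}
For a fixed discount, the noise scale is therefore bounded away from zero for large $n$.

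\subsection{Reduction to Monotone Weights}

For one scorer and weights $a_1\ge\dots\ge a_n\ge0$, with $a_r=0$ for $r>n$, write
\begin{equation}
L(a)=\sum_{r=1}^na_rY_{(r)}=\sum_{k=1}^n(a_k-a_{k+1})\,T_k,\qquad T_k=Y_{(1)}+\dots+Y_{(k)}.
\label{eq:layers}
\end{equation}

\begin{lemma}[Four monotone sums]
\label{lem:four}
$Z_n$ is a sum, with signs, of four statistics of the form~\eqref{eq:layers}, one for each of the scorers $f_1,-f_1,f_2,-f_2$. In each of them $a_r\le b_r$ for all $r$.
\end{lemma}

\begin{proof}
Let $m=\lceil n/2\rceil$, $a_r=(w(r)-w(m))_+$ and $a_r^*=(w(m)-w(n+1-r))_+$. Both sequences are non-increasing, and $w(r)=w(m)+a_r-a^*_{n+1-r}$. If $a_r>0$ or $a_r^*>0$, then $r\le m\le n+1-r$, so $a_r,a_r^*\le b_r$. The constant $w(m)$ cancels in $Z_n$, because both lists have the same label sum. The term in $a^*$ is $L(a^*)$ for the reversed list.
\end{proof}

\subsection{The Signal as a Class-Conditional Mean}

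For a gap $\Delta$, define the linear functional
\begin{equation}
\mu_n(\Delta)=n\int_0^1\Delta(s)\,\E\,w\bigl(1+\Bin(n-1,s)\bigr)\,ds .
\label{eq:mu}
\end{equation}

\begin{proposition}[Mean of the cell sum]
\label{prop:signal}
Let $\Delta$ be a gap.
\begin{enumerate}
\item[\textup{(a)}] Every pair with gap $\Delta$ has $\E Z_n=\mu_n(\Delta)$. Also, $\mu_n(\Delta)=\sum_{r\le n}w(r)\,\E\Delta(U_{(r)})$.
\item[\textup{(b)}] $|\mu_n(\Delta)-S_n(\Delta)|\le8\|\Delta\|_\infty\sum_rb_r/\sqrt r\le8\|\Delta\|_\infty K_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{(a)} The row sums in~\eqref{eq:axes} give $\E\,\DCG_n=n\pi\,\E[w(\rk(1))\mid Y_1=1]$. The depth of a positive has density $\eta/\pi$, and at depth $s$ its rank has the law of $1+\Bin(n-1,s)$. This yields~\eqref{eq:mu}. The column sums give $\E\,\DCG_n=\sum_rw(r)\,\E\eta(U_{(r)})$. Every gap is a multiple of the gap of a reference pair, so the second identity holds for all gaps.

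\textit{(b)} For one scorer, compare the top $k$ examples with those of depth at most $k/n$. One of these sets contains the other, so
\[
\Bigl|\E T_k-n\int_0^{k/n}\eta\Bigr|\le\E\,|\Bin(n,k/n)-k|\le\sqrt k .
\]
Let $\bar L(a)$ be~\eqref{eq:layers} with $Y_{(r)}$ replaced by $n\int_{(r-1)/n}^{r/n}\eta$. Then
\[
|\E L(a)-\bar L(a)|\le\sum_k(a_k-a_{k+1})\sqrt k=\sum_ra_r(\sqrt r-\sqrt{r-1})\le\sum_ra_r/\sqrt r .
\]
Since $\int\eta_1=\int\eta_2$, the signed sum of Lemma~\ref{lem:four} with $\bar L$ in place of $L$ equals $S_n$. Hence $|\mu_n-S_n|\le4\sum_rb_r/\sqrt r$ for the gap of any pair. Applying this to the reference pair of $\Delta/(2\|\Delta\|_\infty)$ proves the first inequality. The second follows from Cauchy--Schwarz and $\sum_{\ell_n<r\le n}1/r\le\ell_n$.
\end{proof}

\subsection{The Size of the Noise}

\begin{theorem}[Matching tail bounds]
\label{thm:noise}
There are absolute constants $C<\infty$ and $c\in(0,1)$ such that the following hold whenever $K=K_n(\ell)>0$.
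\begin{enumerate}
\item[\textup{(a)}] For every pair, $(\Var Z_n)^{1/2}\le17\|b\|_2$, and for all $\lambda\ge1$,
\[
\Prob\bigl(|Z_n-\E Z_n|>C\lambda K\bigr)\le8e^{-\lambda\ell}.
\]
\item[\textup{(b)}] For every reference pair and both signs $\sigma$,
\[
\Prob\bigl(\sigma(Z_n-\E Z_n)<-K/32\bigr)\ge c^{\,\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
(a) Reveal a list one rank at a time. The martingale increment of $L(a)$ at rank $r$ is sub-exponential on the scale $a_r$, whatever the relevance curve. (b) In the random list, the order within each pair of ranks $\{r,n+1-r\}$ is a fair coin. Conditioning $Z_n$ on these coins leaves a Rademacher sum with coefficients $b_r/4$. Appendix~\ref{app:noise} contains the complete argument.
\end{proofsketch}

\subsection{The Criterion}

\begin{theorem}[Signal--noise criterion]
\label{thm:criterion}
For a discount $w$ and a gap $\Delta$, the following are equivalent:
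\begin{enumerate}
\item[\textup{(i)}] $w$ resolves $\Delta$;
\item[\textup{(ii)}] $w$ distinguishes the reference pair of $\varepsilon\Delta$ for all small $\varepsilon>0$;
\item[\textup{(iii)}] $S_n(\Delta)/K_n\to\pm\infty$.
\end{enumerate}
The weak forms of \textup{(i)} and \textup{(ii)} are both equivalent to $\mu_n(\Delta)/K_n(1)\to\pm\infty$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:signal}(b), condition (iii) is equivalent to $\mu_n(\Delta)/K_n\to\pm\infty$. We can therefore treat both statements together, with $K=K_n(\ell)$, where $\ell=\ell_n$ for the first and $\ell=1$ for the weak form.

Suppose that $\mu_n(\Delta)/K\to\pm\infty$. For a pair whose gap is a non-zero multiple of $\Delta$, some sign $\sigma$ has $\sigma\E Z_n/K\to+\infty$. For each $\lambda\ge1$, Theorem~\ref{thm:noise}(a) gives $\Prob(\sigma Z_n\le0)\le8e^{-\lambda\ell}$ for all large $n$. This proves (i) in either form, and (i) implies (ii).

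Assume (ii), and let $\sigma_\varepsilon$ be the winning sign for the reference pair of $\varepsilon\Delta$. Whenever $\sigma_\varepsilon\,\varepsilon\mu_n(\Delta)\le K/32$, Theorem~\ref{thm:noise}(b) gives $\Prob(\sigma_\varepsilon Z_n<0)\ge c^\ell$. This bound is a constant if $\ell=1$, and is at least $c\,n^{\log c}$ if $\ell=\ell_n$. It can therefore hold for only finitely many $n$, and so $\sigma_\varepsilon\mu_n(\Delta)/K>1/(32\varepsilon)$ for all large $n$. In particular, $\sigma_\varepsilon$ is the eventual sign of $\mu_n(\Delta)$ and does not depend on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}[Scope of the criterion]
The curves of a reference pair are as smooth as its gap. By (ii), a discount is thus universal exactly when it distinguishes every pair with different H\"older curves, which is the property in Theorem~2 of \citet{wang2013}. The implication from (iii) to (i) uses only $0\le Y\le1$, so our sufficient conditions also cover graded relevance, with $\eta$ the conditional mean gain.
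\end{remark}

% ============================================================
\section{The Open Cases: The Zipfian Discount and Cut-offs}
\label{sec:open}

\subsection{The Zipfian Discount}

Let $U^1$ and $U^2$ be the depths of one example under the two scorers. Call the pair \emph{top-disjoint} if $\Prob(U^1\le s,\,U^2\le s)=o(s)$ as $s\downarrow0$. Scorers that are independent given the label are top-disjoint, since the probability is then at most $s^2/\pi+s^2/(1-\pi)$. This includes every reference pair.

\begin{theorem}[The Zipfian discount is not universal]
\label{thm:zipf}
Let $w(r)=1/r$.
\begin{enumerate}
\item[\textup{(a)}] A H\"older gap $\Delta$ is resolved if and only if $\Delta(0)\ne0$.
\item[\textup{(b)}] Let a top-disjoint pair have H\"older curves with $\eta_1(0)=\eta_2(0)=q\in(0,1)$. Then $Z_n$ converges in law to
\begin{equation}
Z_\infty=\int_0^1\frac{\eta_1(s)-\eta_2(s)}{s}\,ds+\sum_{r\ge1}\frac{\xi_r-\xi_r'}{r},
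\label{eq:limit}
\end{equation}
where the $\xi_r,\xi_r'$ are independent Bernoulli$(q)$ variables. For large $n$, each scorer wins with probability bounded away from zero. Almost surely, each wins for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(a)} The integral $\int_1^\infty(1/x-1/\lceil x\rceil)\,dx$ is finite, and $(\Delta(s)-\Delta(0))/s$ is integrable. Hence
\[
S_n(\Delta)=\int_{1/n}^1\frac{\Delta(s)}{s}\,ds+O(1)=\Delta(0)\log n+O(1).
\]
Also $\frac12\le K_n\le2+\log\ell_n$. The ratio diverges if $\Delta(0)\ne0$ and is bounded otherwise, so Theorem~\ref{thm:criterion} applies. Part (b) is proved in Appendix~\ref{app:zipf}.
\end{proof}

\begin{example}[Running example: no stable winner]
\label{ex:zipf}
In Example~\ref{ex:running} we have $q=\frac12$, and the integral in~\eqref{eq:limit} equals $5/6$. The scorer with AUC $5/6$ and the higher recall at every depth loses to the random scorer infinitely often, almost surely. The probability of this wrong verdict does not tend to zero as the list grows.
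\end{example}

\subsection{Power Discounts}

\begin{proposition}[No pure power is universal]
\label{prop:power}
For $0<\beta<1$, the discount $r^{-\beta}$ resolves a gap $\Delta$ if and only if $\int_0^1\Delta(s)s^{-\beta}\,ds\ne0$. In particular it is not universal.
\end{proposition}

\begin{proof}
Since $\int_0^\infty(x^{-\beta}-\lceil x\rceil^{-\beta})\,dx<\infty$, we have $S_n(\Delta)=n^{1-\beta}\int_0^1\Delta(s)s^{-\beta}\,ds+O(1)$. By~\eqref{eq:Kbounds}, $K_n$ is bounded below and is at most $n^{(1/2-\beta)_++o(1)}=o(n^{1-\beta})$. Theorem~\ref{thm:criterion} gives the equivalence. Some non-zero quadratic satisfies the two linear conditions $\int\Delta=\int\Delta s^{-\beta}=0$.
\end{proof}

\begin{remark}[A correction]
Theorem~4 in the arXiv version of \citet{wang2013} offers a second sufficient condition for $r^{-\beta}$. In our notation it is that the curves have H\"older exponent above $3(1-\beta)$ and that $\Delta(0)\ne0$. This condition is not sufficient. Take $\beta=3/4$ and $\Delta(s)=1-20s+27s^2$, so that $\Delta(0)=1$ and $\int\Delta=\int\Delta s^{-3/4}=0$. Then $S_n=O(1)$, and $\mu_n=O(1)$ by Proposition~\ref{prop:signal}(b), because $\sum r^{-5/4}<\infty$. For small $\varepsilon$, Theorem~\ref{thm:noise}(b) with $\ell=1$ shows that each member of the reference pair of $\varepsilon\Delta$ wins with probability at least $c$ for every $n\ge2$.
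\end{remark}

\subsection{Cut-off Discounts}

\begin{theorem}[Exact growth of the cut-off]
\label{thm:cutoff}
Let $w(r)=\mathbf{1}[r\le k]/\log(1+r)$, where $1\le k=k_n=o(n)$.
\begin{enumerate}
\item[\textup{(a)}] A gap that vanishes near $0$ is not resolved, so this discount is not universal.
\item[\textup{(b)}] Let $\Delta(s)=(\kappa+o(1))s^a$ as $s\downarrow0$, with $\kappa\ne0$ and $a\ge0$. Then $\Delta$ is resolved if and only if
\[
\frac{k^{2a+1}}{n^{2a}\log n}\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), $S_n(\Delta)=0$ for large $n$. For (b), use $\sum_{r\le k}\log^{-j}(1+r)\asymp k\log^{-j}(1+k)$ for $j=1,2$. For large $n$ the signal has the sign of $\kappa$, and
\[
|S_n(\Delta)|\asymp n^{-a}\int_0^kx^aw(\lceil x\rceil)\,dx\asymp\Bigl(\frac kn\Bigr)^a\frac{k}{\log(1+k)} .
\]
Once $k\le n/2$ we have $b_r=w(r)$ for all $r$. If $k\le\ell_n$, then $K_n\asymp k/\log(1+k)$. If $k>\ell_n$, then $K_n\ge w(k)\bigl(\ell_n+\sqrt{\ell_n(k-\ell_n)}\bigr)\ge w(k)\sqrt{\ell_nk}$, and~\eqref{eq:Kbounds} gives an upper bound of the same order. Therefore
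\[
|S_n(\Delta)|/K_n\asymp(k/n)^a\max\bigl(1,\sqrt{k/\ell_n}\bigr).
\]
Since $(k/n)^a\le1$, this diverges exactly under the stated condition. Both parts now follow from Theorem~\ref{thm:criterion}.
\end{proof}

\begin{example}[Running example: how deep to cut]
Gaps that are non-zero at the top ($a=0$) are resolved exactly when $k/\log n\to\infty$. The gap of Example~\ref{ex:running} has $a=1$, and is resolved exactly when $k/(n^2\log n)^{1/3}\to\infty$.
\end{example}

% ============================================================
\section{Universal Discounts: A Differential Test and a Sharp Threshold}
\label{sec:universal}

From now on the discount does not depend on $n$. A pure power fails because its signal records a single moment of the gap. This section determines when a discount records enough moments to identify every gap.

\subsection{Non-Oscillating Discounts}

\begin{mydef}[Profile and non-oscillation]
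Suppose that $w(r)=W(r)$ for all integers $r\ge x_0$, where $x_0\in\mathbb{N}$ and $W$ is smooth and non-increasing on $[x_0,\infty)$. The \emph{profile} of $w$ is
\[
G(t)=e^tW(e^t),\qquad t\ge t_0=\log x_0 .
\]
Write $\partial=d/dt$. The discount is \emph{non-oscillating} if $W$ can be chosen so that, for every real polynomial $P$, the function $P(\partial)G$ is eventually positive, eventually negative or eventually zero. We then fix such a choice.
\end{mydef}

The functions in Hardy's theorem are closed under differentiation. Hence every discount given for large $r$ by arithmetic operations, $\exp$ and $\log$ is non-oscillating.

For $F$ on $[t_0,\infty)$ and bounded $h$ on $[0,\infty)$, write
\[
(F*h)(t)=\int_0^{t-t_0}F(t-u)h(u)\,du,\qquad
\hat h(\zeta)=\int_0^\infty e^{-\zeta u}h(u)\,du\quad(\operatorname{Re}\zeta>0).
\]
Monotonicity gives $\int_{x_0}^\infty|W(x)-w(\lceil x\rceil)|\,dx\le w(1)$. The substitution $x=ne^{-u}$ then turns the signal into a convolution:
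\begin{equation}
S_n(\Delta)=(G*h)(\log n)+O(1),\qquad h(u)=\Delta(e^{-u}).
\label{eq:conv}
\end{equation}
If $\Delta$ is H\"older with exponent $\alpha>0$, there is a constant $h_\infty$ such that
\begin{equation}
h(u)=h_\infty+O(e^{-\alpha u}).
\label{eq:H}
\end{equation}

\begin{lemma}[Removing one exponent]
\label{lem:peel}
Let $F$ be continuously differentiable on $[t_0,\infty)$, with $|F|\to\infty$ and $F'/F\to z\in[0,\infty)$. Let $h$ be bounded and measurable, and if $z=0$ assume~\eqref{eq:H}. Then $(F*h)/F$ tends to a limit $\Lambda\in[-\infty,\infty]$. If $\Lambda=0$, there is a bounded continuous $h_1$ such that
\begin{equation}
F*h=(F'-zF)*h_1+O(1),\qquad\hat h(\zeta)=(\zeta-z)\,\hat h_1(\zeta).
\label{eq:peel}
\end{equation}
If $h$ satisfies~\eqref{eq:H}, then so does $h_1$, with the same $\alpha$.
\end{lemma}

\begin{proof}
We may assume that $F\to+\infty$. For fixed $u$, we have $F(t-u)/F(t)\to e^{-zu}$. For $\delta>0$, the function $F(t)e^{-(z-\delta)t}$ is eventually positive and increasing. So, for large $t$,
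\[
|F(t-u)|\le C_\delta\,e^{-(z-\delta)u}F(t)\qquad(0\le u\le t-t_0).
\]
If $z>0$, take $\delta=z/2$. If $z=0$ and $h_\infty=0$, take $\delta=\alpha/2$. In both cases dominated convergence gives $\Lambda=\int_0^\infty e^{-zu}h(u)\,du$. If $z=0$ and $h_\infty\ne0$, then $(F*(h-h_\infty))/F$ is bounded. In this case $(F*1)/F\to+\infty$ by Fatou's lemma, since the bounded set on which $F<0$ contributes $o(1)$. Thus $\Lambda$ is infinite, with the sign of $h_\infty$.

If $\Lambda=0$, we are in one of the first two cases. Put
\[
h_1(u)=-\int_0^\infty e^{-zv}h(u+v)\,dv .
\]
This function is bounded and inherits~\eqref{eq:H}. It is locally absolutely continuous, with $h_1'-zh_1=h$ almost everywhere and $h_1(0)=-\Lambda=0$. Integration by parts gives $(F*h_1')(t)=(F'*h_1)(t)+F(t_0)h_1(t-t_0)$ and $\widehat{h_1'}(\zeta)=\zeta\hat h_1(\zeta)$. These prove~\eqref{eq:peel}.
\end{proof}

\subsection{The Differential Test}

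\begin{theorem}[Characterisation of universal non-oscillating discounts]
\label{thm:test}
Let $w$ be non-oscillating, with profile $G$.
\begin{enumerate}
\item[\textup{(a)}] $w$ is universal if and only if
\begin{equation}
\frac{|(P(\partial)G)(\log n)|}{K_n}\to\infty\qquad\text{for every non-zero real polynomial }P.
\label{eq:test}
\end{equation}
\item[\textup{(b)}] Suppose that~\eqref{eq:test} holds and that, for some $\delta>0$, every non-zero $P$ satisfies $|(P(\partial)G)(t)|\ge e^{\delta t}$ for large $t$. Then $w$ resolves every gap, H\"older or not.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Assume~\eqref{eq:test}. Let $F=P(\partial)G$ with $P\ne0$. Since $F'$ has an eventual sign, $F$ is eventually monotone, and~\eqref{eq:test} gives $|F|\to\infty$. Since $F'-yF$ has an eventual sign for every real $y$, the ratio $F'/F$ has a limit in $[-\infty,\infty]$. This is also the limit of $t^{-1}\log|F(t)|$, so it lies in $[0,1]$ whenever $F=O(e^t)$. We can therefore define
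\[
F_0=G,\qquad z_j=\lim_{t\to\infty}F_j'/F_j\in[0,1],\qquad F_{j+1}=F_j'-z_jF_j .
\]
Indeed, $F_0=O(e^t)$, $F_{j+1}=o(F_j)$, and each $F_j$ equals $P_j(\partial)G$ for a monic $P_j$.

Let $\Delta$ be a H\"older gap and $h_0(u)=\Delta(e^{-u})$. Apply Lemma~\ref{lem:peel} to $(F_0,h_0)$. If its limit $\Lambda_0$ is zero, the lemma supplies $h_1$, and we apply it to $(F_1,h_1)$, and so on.

Suppose that every $\Lambda_j$ is zero. Then, for every $k$,
\begin{equation}
\zeta\hat h_0(\zeta)=\zeta\hat h_k(\zeta)\prod_{j<k}(\zeta-z_j).
\label{eq:zeros}
\end{equation}
By~\eqref{eq:H}, each $\zeta\hat h_k(\zeta)$ extends holomorphically to $\operatorname{Re}\zeta>-\alpha$. So $\zeta\hat h_0(\zeta)$ has infinitely many zeros, counted with multiplicity, in the compact subset $[0,1]$ of that half-plane. It vanishes identically, and uniqueness of the Laplace transform gives $\Delta=0$, a contradiction.

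Let $k$ be the first index with $\Lambda_k\ne0$. By~\eqref{eq:conv} and~\eqref{eq:peel}, $S_n(\Delta)=(F_k*h_k)(\log n)+O(1)$, so $S_n(\Delta)/F_k(\log n)\to\Lambda_k$. As $F_k$ has an eventual sign, \eqref{eq:test} gives $S_n(\Delta)/K_n\to\pm\infty$. Theorem~\ref{thm:criterion} shows that $\Delta$ is resolved.

\textit{Part (b).} Now every $z_j$ is at least $\delta$, so Lemma~\ref{lem:peel} applies to all bounded measurable functions. The zeros in~\eqref{eq:zeros} lie in the compact subset $[\delta,1]$ of $\operatorname{Re}\zeta>0$, where all the transforms are holomorphic. The rest of the argument is unchanged.

\textit{Necessity.} Let $w$ be universal, $P\ne0$ and $F=P(\partial)G$. Take a non-zero smooth $\varphi$ with compact support in $(0,1)$, and put
\[
\psi=\varphi'-\varphi,\qquad h=P(\partial)\psi,\qquad\Delta(s)=h(-\log s).
\]
Then $\hat h(\zeta)=P(\zeta)(\zeta-1)\hat\varphi(\zeta)$. Hence $h\ne0$ and $\int_0^1\Delta=\hat h(1)=0$, so $\Delta$ is a smooth gap. Integrating by parts in~\eqref{eq:conv} gives
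\[
S_n(\Delta)=\int_0^1F(\log n-u)\,\psi(u)\,du+O(1).
\]
By Theorem~\ref{thm:criterion}, $|S_n(\Delta)|/K_n\to\infty$. In particular $F$ is unbounded. Being eventually monotone, it has $|F|$ eventually non-decreasing. Thus $|S_n(\Delta)|\le\|\psi\|_1|F(\log n)|+O(1)$, and~\eqref{eq:test} follows.
\end{proof}

\begin{corollary}[Power--logarithmic discounts]
\label{cor:family}
Let $w(r)=r^{-\beta}\log^\gamma(1+r)$ for large $r$, where $\beta\ge0$, $\gamma\in\mathbb{R}$, and $\gamma<0$ if $\beta=0$. Then $w$ is universal if and only if
\[
\beta<1\quad\text{and}\quad\gamma\notin\{0,1,2,\dots\}.
\]
In that case it resolves every gap. In particular, standard nDCG distinguishes any two scorers whose ROC curves differ.
\end{corollary}

\begin{proof}
The discount is non-oscillating by Hardy's theorem. Put $z=1-\beta$. Since $\log(1+e^t)=t+\log(1+e^{-t})$, the difference $G(t)-e^{zt}t^\gamma$ and each of its derivatives are $O(e^{-\beta t}t^\gamma)=O(1)$. Hence
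\[
P(\partial)G=e^{zt}\,P(z+\partial)\,t^\gamma+O(1).
\]
If $\beta\ge1$ or $\gamma\in\{0,1,2,\dots\}$, take $P(\zeta)=(\zeta-z)^j$ with an integer $j>|\gamma|$. The right side is then bounded, and~\eqref{eq:test} fails.

Otherwise, let $j\ge0$ be the multiplicity of $z$ as a root of $P$. The right side is asymptotic to a non-zero multiple of $e^{zt}t^{\gamma-j}$. By~\eqref{eq:Kbounds}, $K_n\le n^{(1/2-\beta)_++o(1)}$, and $(1/2-\beta)_+<z$. Both parts of Theorem~\ref{thm:test} apply, with $\delta=z/2$.
\end{proof}

\begin{remark}[The noise scale cannot be omitted]
Take $w(r)=r^{-1/4}+r^{-\beta}/\log(1+r)$ with $\frac14<\beta<1$. Here $K_n\asymp n^{1/4}\sqrt{\log n}$. A polynomial with $P(3/4)=0$ removes the first term of the profile and leaves a quantity of order $n^{1-\beta}(\log n)^{-1-j}$ for some $j\ge0$. This always diverges, but it dominates $K_n$ only for $\beta<3/4$. The discount is therefore universal exactly when $\beta<3/4$.
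\end{remark}

\subsection{The Decay Threshold}

The next theorem places no regularity assumption on the discount.

\begin{theorem}[Sharp threshold for universality]
\label{thm:threshold}
For $v:\mathbb{N}\to(0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] some universal discount satisfies $w\le v$;
\item[\textup{(ii)}] some weakly universal discount satisfies $w\le v$;
\item[\textup{(iii)}] $r\,v(r)/(\log r)^A\to\infty$ for every $A>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\textit{(ii) implies (iii).} Let $w$ be weakly universal. For a smooth gap $\Delta$ with compact support in $(\frac12,1)$, extended by zero, put
\[
Q_\Delta(x)=\sum_{r\ge1}w(r)\,\Delta(r/x).
\]
The depth $U_{(r)}$ has mean $r/(n+1)$ and variance at most $1/n$. For $x\in[n,n+1]$ and $r\le n$, Taylor's theorem therefore gives $|\E\Delta(U_{(r)})-\Delta(r/x)|\le(\|\Delta'\|_\infty+\|\Delta''\|_\infty)/n$. By Proposition~\ref{prop:signal}(a), $Q_\Delta(x)=\mu_n(\Delta)+O(1)$. Since $K_n(1)$ is bounded below, the weak form of Theorem~\ref{thm:criterion} shows that $Q_\Delta(x)\to\pm\infty$ as $x\to\infty$.

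Fix one such gap $\Delta_0$ and put $\Delta_{j+1}(s)=-s\Delta_j'(s)$. Each $\Delta_j$ is a gap of the same kind: it is non-zero by compactness of the support, and $\int\Delta_{j+1}=\int\Delta_j=0$. The $j$th derivative of $t\mapsto Q_{\Delta_0}(e^t)$ is $Q_{\Delta_j}(e^t)$, which tends to $\pm\infty$. Integrating $j$ times shows that $|Q_{\Delta_0}(x)|/(\log x)^j\to\infty$ for every $j$. Finally,
\[
|Q_{\Delta_0}(2r)|\le\|\Delta_0\|_\infty\sum_{r<i<2r}w(i)\le\|\Delta_0\|_\infty\,r\,w(r),
\]
and $w\le v$ gives (iii).

\textit{(iii) implies (i).} The numbers $m_j=\inf_{r\ge1}r\,v(r)/(1+\log r)^j$ are positive. Choose $c_j>0$ with $c_j\le m_j/e$ and $c_{j+1}\le c_j/(j+4)$. Define
\[
G(t)=\sum_{j\ge0}\frac{c_jt^j}{j!},\qquad W(x)=\frac{G(\log x)}{x}\quad(x\ge1),\qquad w(r)=W(r).
\]
Then $G(\log r)\le r\,v(r)$, so $w\le v$. Since $G'\le G/4$ on $[0,\infty)$, the function $W$ is decreasing and $W(x)\le c_0x^{-3/4}$. By~\eqref{eq:Kbounds}, $K_n=O(\sqrt{\log n})$.

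Each derivative $G^{(k)}$ has positive Taylor coefficients and so outgrows every polynomial. Because $c_{j+1}/c_j\to0$, for each $\delta>0$ the function $G^{(k+1)}$ is at most $\delta G^{(k)}$ plus a polynomial. Hence $G^{(k+1)}=o(G^{(k)})$. If $p_k\zeta^k$ is the lowest non-zero term of $P$, it follows that $P(\partial)G\sim p_kG^{(k)}$. Thus $w$ is non-oscillating and satisfies~\eqref{eq:test}, so it is universal by Theorem~\ref{thm:test}.
\end{proof}

\begin{remark}[Two discounts near the threshold]
No discount of order $(\log r)^{100}/r$ is even weakly universal. A discount equal to $e^{\sqrt{\log r}}/r$ for large $r$ is universal: its profile satisfies $G^{(k)}(t)\sim(2\sqrt t)^{-k}e^{\sqrt t}$, and $K_n=O(\sqrt{\log n})$.
\end{remark}

% ============================================================
\section{Cross-Discount Synthesis}
\label{sec:synthesis}

Universality requires a stable verdict even when the recall curves cross. A more lenient requirement concerns only pairs in which one scorer is at least as good at every depth. Call $\Delta$ a \emph{dominance gap} if $\int_0^s\Delta\ge0$ for all $s$. This requirement also has an exact test, valid for every discount.

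\begin{proposition}[Dominance test]
\label{prop:dominance}
A discount resolves every dominance gap if and only if
\[
\frac{n\,\bigl(w(\lceil xn\rceil)-w(\lceil yn\rceil)\bigr)}{K_n}\to\infty\qquad\text{for all }0<x<y<1 .
\]
\end{proposition}

\begin{proof}
Put $\Phi(s)=\int_0^s\Delta$. Since $\Phi(0)=\Phi(1)=0$, summation by parts gives
\[
S_n(\Delta)=n\sum_{k<n}\bigl(w(k)-w(k+1)\bigr)\,\Phi(k/n).
\]
For a dominance gap, $\Phi$ is non-negative and is bounded away from zero on some $[x,y]\subset(0,1)$. Then $S_n$ is at least a positive multiple of the stated numerator. Conversely, given $x<y$, let $\Phi$ be a non-zero smooth non-negative function supported in $(x,y)$. Then $\Delta=\Phi'$ is a dominance gap, and $|S_n|$ is at most a constant times the numerator. Theorem~\ref{thm:criterion} gives both directions.
\end{proof}

For $r^{-\beta}$ with $0<\beta<1$ the numerator has order $n^{1-\beta}$, and the test is passed. For $(\log r)^\gamma/r$ with $\gamma>0$ it has order $(\log n)^\gamma$, while $K_n=O((\log\log n)^{\gamma+1})$, so the test is passed again. For $1/r$ the numerator is bounded. The Zipfian discount thus fails even the lenient requirement, which the powers regarded as feasible by \citet{wang2013} all meet. Table~\ref{tab:summary} collects the results.

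\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llcc@{}}
\toprule
Discount (for large $r$) & H\"older gaps resolved & All dominance gaps & Universal\\
\midrule
$1/\log(1+r)$ & all$^\dagger$ & yes & yes\\
$r^{-\beta}$, $0<\beta<1$ & those with $\int\Delta s^{-\beta}\ne0$ & yes & no\\
$r^{-\beta}/\log(1+r)$, $0<\beta<1$ & all$^\dagger$ & yes & yes\\
$e^{\sqrt{\log r}}/r$ & all & yes & yes\\
$(\log r)^\gamma/r$, $\gamma>0$ & not all & yes & no\\
$1/r$ & those with $\Delta(0)\ne0$ & no & no\\
logarithmic, cut at $k=o(n)$ & see Theorem~\ref{thm:cutoff} & no & no\\
\bottomrule
\end{tabular}
\caption{Distinguishing power of nDCG. $^\dagger$Gaps that are not H\"older are resolved too. The H\"older case of the first row and the sufficiency of the integral condition in the second are due to \citet{wang2013}.}
\label{tab:summary}
\end{table}

% ============================================================
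\section{Conclusion}
\label{sec:conclusion}

Consistent distinguishability reduces to a comparison between a class-conditional signal and a noise scale fixed by the discount. The comparison decides both cases left open by \citet{wang2013} and gives the exact limit on how fast a universal discount can decay. Above that limit, universality is not monotone in the rate of decay: $r^{-1/2}$ is not universal, although the faster $r^{-1/2}/\log(1+r)$ is. A measure can therefore be much more top-heavy than standard nDCG and keep its guarantee.

Three limitations suggest further work. First, the classification is by gaps. When a gap is unresolved, some pair with a multiple of that gap is not distinguished, but a particular pair may still be, for instance if the two scorers agree at the top. Second, the differential test needs non-oscillation. For an oscillating discount, Theorem~\ref{thm:criterion} remains exact but must be checked gap by gap. Third, universality is asymptotic. A gap with many vanishing moments may need very long lists, and it would be useful to know which discounts minimise the length required.

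% ============================================================
\appendix

\section{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\subsection*{One list}

Fix a scorer and non-increasing weights $a\ge0$. We first show that, for an absolute constant $C_0$,
\begin{equation}
\Var L(a)\le17\|a\|_2^2,\qquad
\E\,e^{\theta(L(a)-\E L(a))}\le e^{C_0\theta^2\|a\|_2^2}\quad\text{if }|\theta|a_1\le\tfrac12 .
\label{eq:mgf}
\end{equation}
Let $\mathcal F_r$ be generated by $(U_{(j)},Y_{(j)})_{j\le r}$, and put $U_{(0)}=0$. Given $\mathcal F_r$, the other $n-r$ examples are distributed as an ordered independent sample from the law of $(U,Y)$ conditioned on $U>U_{(r)}$. Therefore
\[
M_r:=\E[L(a)\mid\mathcal F_r]=\sum_{j\le r}a_jY_{(j)}+\phi_r(U_{(r)}).
\]
Here $\phi_r(u)$ is the expected value of~\eqref{eq:layers}, with weights $a_{r+1},\dots,a_n$, for $n-r$ independent examples conditioned on $U>u$.

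Replacing one example in a list changes each $T_k$ by at most $1$. Indeed, before and after the replacement, the top $k$ consist of the best $k-1$ of the other examples and one more. By~\eqref{eq:layers}, the sum that defines $\phi_r$ thus changes by at most $a_{r+1}$. For $u<u'<1$, a sample conditioned on $U>u$ becomes a sample conditioned on $U>u'$ if each example with $U\le u'$ is redrawn from the latter law. Counting the expected number of redraws gives
\[
|\phi_r(u')-\phi_r(u)|\le a_{r+1}(n-r)\,\frac{u'-u}{1-u}.
\]

Put $E_r=(n-r)(U_{(r)}-U_{(r-1)})/(1-U_{(r-1)})$. Given $\mathcal F_{r-1}$, this is $n-r$ times the minimum of $n-r+1$ independent uniform variables. It is therefore stochastically dominated by a standard exponential variable $E$. The variable
\[
J_r=a_rY_{(r)}+\phi_r(U_{(r)})-\phi_r(U_{(r-1)})
\]
differs from $M_r$ by an $\mathcal F_{r-1}$-measurable term, and $|J_r|\le a_r(1+E_r)$. Hence the increment $d_r=M_r-M_{r-1}=J_r-\E[J_r\mid\mathcal F_{r-1}]$ satisfies $|d_r|\le a_r(3+E_r)$.

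Since $\E(3+E)^2=17$, the variance bound follows. If $|\theta|a_1\le\frac12$, the inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives
\[
\E[e^{\theta d_r}\mid\mathcal F_{r-1}]\le1+C_0\theta^2a_r^2,\qquad C_0=\tfrac12\,\E\bigl[(3+E)^2e^{(3+E)/2}\bigr]<\infty .
\]
Iterating over $r$ proves~\eqref{eq:mgf}.

\subsection*{Part (a)}

By Lemma~\ref{lem:four} and~\eqref{eq:mgf}, $(\Var Z_n)^{1/2}\le4\sqrt{17}\,\|b\|_2\le17\|b\|_2$.

Let $a\le b$ be one of the four weight sequences. Split it into the non-increasing sequences $a_r'=(a_r-a_\ell)_+$ and $a_r''=\min(a_r,a_\ell)$. For the first, $|L(a')-\E L(a')|\le\sum_{r\le\ell}b_r\le K$ always. For the second,
\[
a_1''\le b_\ell\le K/\ell,\qquad\|a''\|_2^2\le\ell b_\ell^2+\sum_{r>\ell}b_r^2\le K^2/\ell .
\]
Markov's inequality and~\eqref{eq:mgf} with $\theta=\pm\ell/(2K)$ give
\[
\Prob\bigl(|L(a'')-\E L(a'')|>(2\lambda+C_0/2)K\bigr)\le2e^{-\lambda\ell}.
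\]
A union bound over the four statistics proves (a), with $C=12+2C_0$.

\subsection*{Part (b)}

Let $\rho_r$ be independent uniform signs and $R=\sum_r\rho_rb_r$. We claim that
\begin{equation}
\Prob(R\ge K/4)\ge(3/32)^\ell .
\label{eq:rad}
\end{equation}
For $1\le j\le\ell$, let $R_j$ be the part of the sum with $r\equiv j\pmod\ell$, and let $\tau_j^2=\E R_j^2$. Then $\tau_j\ge b_j$. Since $b_{j+i\ell}\ge b_r$ for $r>(i+1)\ell$, we also have $\tau_j^2\ge\ell^{-1}\sum_{r>\ell}b_r^2$. Thus $\sum_j\tau_j\ge K/2$. As $\E R_j^4\le3\tau_j^4$, the Paley--Zygmund inequality and symmetry give $\Prob(R_j\ge\tau_j/2)\ge3/32$. The $R_j$ are independent, so~\eqref{eq:rad} follows.

In a reference pair, the second list is a uniformly random ordering, independent of $(U_i,Y_i)_{i\le n}$. Let $\mathcal G$ be generated by these variables and, for each $r\le n/2$, the unordered pair of examples at ranks $r$ and $n+1-r$ of the second list. Put $\rho_r=1$ if rank $r$ holds the member of that pair with the larger label, with ties decided by the smaller index, and $\rho_r=-1$ otherwise. The $\rho_r$ are independent uniform signs, independent of $\mathcal G$.

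Let $\delta_r$ be the absolute difference of the two labels. It is $\mathcal G$-measurable. The labels in the second list are independent fair bits, so $\E\delta_r=\frac12$. For some $\mathcal G$-measurable $N$,
\[
Z_n=N-\frac12\sum_{r\le n/2}\rho_rb_r\delta_r,\qquad\text{and so}\qquad\E[Z_n-\E Z_n\mid\rho]=-R/4 .
\]
Put $H=-\sigma(Z_n-\E Z_n)$. Jensen's inequality, the symmetry of $R$ and~\eqref{eq:rad} give
\[
\E(H-K/32)_+\ge\E(R/4-K/32)_+\ge\frac{K}{32}\Bigl(\frac3{32}\Bigr)^\ell .
\]
By Cauchy--Schwarz, part (a) and~\eqref{eq:Kbounds}, the left side is at most $17K\,\Prob(H>K/32)^{1/2}$. Hence $\Prob(H>K/32)\ge544^{-2}(3/32)^{2\ell}$. This proves (b), with $c=544^{-2}(3/32)^2$. \qed

\section{Proof of Theorem~\ref{thm:zipf}(b)}
\label{app:zipf}

\textit{The mean.} Put $\Delta=\eta_1-\eta_2$. We have $n\,\E[1/(1+\Bin(n-1,s))]=(1-(1-s)^n)/s$. The function $\Delta(s)/s$ is integrable, because $\Delta$ is H\"older and $\Delta(0)=0$. By~\eqref{eq:mu} and dominated convergence, $\E Z_n\to\int_0^1\Delta(s)s^{-1}\,ds$.

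\textit{The top labels.} Fix $m$. We claim that the top $m$ labels of the two lists converge jointly in law to $2m$ independent Bernoulli$(q)$ variables. Fix $x>0$, and for $j=1,2$ say that an example has type $j$ if $U^j\le x/n<U^{3-j}$. By top-disjointness, with probability $1-o(1)$ none of the $n$ examples has both depths at most $x/n$. For the same reason, the number of examples of each type converges in law to a Poisson variable with mean $x$.

Condition on which examples have type $1$ and which have type $2$. These examples are then independent. For an example of type $j$, the law of $(U^j,Y)$ is within $o(1)$ in total variation of the product of the uniform law on $[0,x/n]$ and the Bernoulli$(q)$ law. This holds because $\eta_j$ is continuous at $0$, and because the event $U^{3-j}>x/n$ has conditional probability $1-o(1)$ given $U^j\le x/n$.

When no example has both depths at most $x/n$ and each type occurs at least $m$ times, the top $m$ of list $j$ are the $m$ examples of type $j$ with the smallest $U^j$. Letting $n\to\infty$ and then $x\to\infty$ proves the claim.

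\textit{The limit law.} Split the discount into $w'(r)=(1/r-1/m)_+$ and $w''(r)=\min(1/r,1/m)$, and write $Z_n=Z_n'+Z_n''$ accordingly. The variable $Z_n'$ is a fixed bounded function of the top $m$ labels of the two lists. By the claim, $Z_n'-\E Z_n'$ converges in law to $\sum_rw'(r)(\xi_r-\xi_r')$.

Next, $\sum_rw''(r)^2\le2/m$. Theorem~\ref{thm:noise}(a) therefore gives $\Var Z_n''\le2\cdot17^2/m$ for all $n$. The same bound on $w''$ shows that $\sum_rw'(r)(\xi_r-\xi_r')$ tends in $L^2$ to the series in~\eqref{eq:limit} as $m\to\infty$. Letting $n\to\infty$ and then $m\to\infty$ shows that $Z_n-\E Z_n$ converges in law to that series. Together with the limit of the mean, this proves~\eqref{eq:limit}.

\textit{Changes of winner.} Choose $m$ with $\sum_{r\le m}1/r>|\int_0^1\Delta(s)s^{-1}ds|$, and fix a sign $\sigma$. With probability $(q(1-q))^m$, we have $\xi_r-\xi_r'=\sigma$ for all $r\le m$. The rest of the series is symmetric and independent of this event. Hence
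\[
\liminf_n\Prob(\sigma Z_n>0)\ge\Prob(\sigma Z_\infty>0)\ge\tfrac12\bigl(q(1-q)\bigr)^m>0 .
\]
So the event that $\sigma Z_n>0$ infinitely often has positive probability. It is invariant under finite permutations of the examples, and the zero--one law of \citet{hewitt1955} gives it probability one. \qed

% ============================================================
\end{document}
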